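\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{thmA}{Theorem A}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Sp}{\mathcal S}
\newcommand{\K}{\mathbf K}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[Model-independent bounds from finitely many calls]{Model-independent Bounds from Finitely Many Calls:\\ A Quantitative Duality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The duality theorem of Beiglb\"ock, Henry-Labord\`ere and Penkner identifies the lowest martingale price of an exotic option with its best subhedging price when calls of all strikes are traded. We prove a version in which the strikes are prescribed. For every Lipschitz payoff, any number of dates and arbitrary marginals, the duality gap is at most an explicit multiple of the strike spacing, and each call is held in bounded quantity. The order of this bound is optimal in the spacing and in the number of dates. Moreover, the gap is of smaller order than the spacing for all Lipschitz payoffs if and only if the marginals are absolutely continuous and calendar spreads have a positive price at almost every strike, in the sense of the marginals.

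\medskip\noindent
\textbf{Mathematics Subject Classification} 91G20, 49Q22, 60G42.
\quad\textbf{JEL Classification} C61, G13.
\end{abstract}

\maketitle

\section{Introduction}

Call prices at all strikes determine the one-dimensional marginals of a pricing model, but not the price of a path-dependent option. Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP} showed that the lowest price compatible with these marginals can be enforced by holding calls and trading the underlying.

A market lists only a few strikes, and the theorem of \cite{BHP} does not say how much of the bound can be enforced with them. The hedges it provides use strikes which depend on the option, on the marginals and on the desired accuracy. There is no control on the number of these strikes or on the size of the positions. Nor can one simply approximate an optimal hedge, since there may be none, even for a forward-start straddle \cite[Section 4.3]{BHP}.

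Here we fix the strikes in advance and determine the order of the resulting duality gap. Earlier work is discussed in Section~\ref{sec:comparison}.

\subsection{Setting}

Let $S_1,\dots,S_n$ be the coordinate process on $\R^n$, let $S_0=s_0$ be the spot price, and let $\Phi(S_1,\dots,S_n)$ be the payoff of an option. Throughout, $\mu_1,\dots,\mu_n$ are probability measures on $\R$ with mean $s_0$ which increase in the convex order, and $\mu_0=\delta_{s_0}$. We write $\mu(u)=\int u\,d\mu$. The prices of calls and of calendar spreads are
\[
\C_i(k)=\int(x-k)^+\,d\mu_i(x),\qquad \ell_i(k)=\C_i(k)-\C_{i-1}(k)\ge0 .
\]
We mostly consider payoffs satisfying
\begin{equation}\label{Lip}
|\Phi(s)-\Phi(s')|\le\sum_{i=1}^nL_i|s_i-s_i'|,\qquad\text{and put}\qquad \Lambda_i=L_i+\dots+L_n .
\end{equation}

\subsection{Primal formulation}

The set $\M=\M(\mu_1,\dots,\mu_n)$ of martingale laws with the given marginals is non-empty by \cite{St}. The primal value is
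\[
P=P(\Phi)=\inf\{\E_\Q[\Phi]:\Q\in\M\}.
\]

\subsection{Dual formulation}

Let $K_i\subseteq\R$ be the set of strikes traded for date $i$, and write $\K=(K_1,\dots,K_n)$. A \emph{$\K$-portfolio} is a function
\begin{equation}\label{port}
\Psi(s)=b+\sum_{i=1}^n\sum_{k\in K_i}c_{i,k}(s_i-k)^++\sum_{j=0}^{n-1}\Delta_j(s_1,\dots,s_j)(s_{j+1}-s_j)
\end{equation}
with finitely many non-zero $c_{i,k}$ and bounded Borel functions $\Delta_j$. Its price is $p(\Psi)=b+\sum_{i,k}c_{i,k}\C_i(k)$. The dual value is
\[
D_\K=D_\K(\Phi)=\sup\{p(\Psi):\Psi\text{ is a $\K$-portfolio and }\Psi\le\Phi\text{ on }\R^n\}.
\]
If all $K_i$ equal $K$ we write $D_K$. Call a martingale law with mean $s_0$ \emph{consistent} if it reproduces $\C_i(k)$ for all $i$ and all $k\in K_i$. Taking expectations in \eqref{port} gives
\begin{equation}\label{weak}
D_\K\le\E_\Q[\Phi]\quad\text{for every consistent $\Q$; in particular}\quad D_\K\le P .
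\end{equation}
In this notation the main result of \cite{BHP} reads as follows.

\begin{thmA}[{\cite[Theorem 1 and its proof]{BHP}}]
If $\Phi:\R^n\to(-\infty,\infty]$ is lower semi-continuous and $\Phi(s)\ge-B(1+\sum_i|s_i|)$ for some $B$, then $D_\R=P$, and $P$ is attained.
\end{thmA}

\subsection{Subhedging with prescribed strikes}

Let $\Sp(K)$ be the linear span of $1$, $x$ and $(x-k)^+$, $k\in K$. A payoff $u(s_i)$ with $u\in\Sp(K_i)$ is a $\K$-portfolio of price $\mu_i(u)$, since its linear part can be absorbed into the deltas. For a non-empty, locally finite set $K$ we call the components of $\R\setminus K$ its \emph{cells}, and we put $d_K(x)=\operatorname{dist}(x,K)$. For finite $K$ define
\[
\eps(\mu,K)=\inf\{\mu(q):q\in\Sp(K),\ q\ge d_K\}.
\]
This is the cost of superhedging the distance to the nearest strike. It can be computed from $s_0$ and the quoted prices alone. If the bounded cells have length at most $h$, then
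\begin{equation}\label{mesh}
q(x)=h/2+(\min K-x)^++(x-\max K)^+
\end{equation}
is admissible. So $\eps(\mu,K)$ is at most $h/2$ plus the prices of the outermost put and call.

\subsection{Main results}

\begin{thm}\label{main}
Let $\Phi$ satisfy \eqref{Lip}, and let $K_i$ be any set of $m_i$ strikes, $1\le m_i<\infty$, for $i=1,\dots,n$. Then
\begin{equation}\label{gap}
0\le P-D_\K\le16\sum_{i=1}^n\Lambda_i\,\eps(\mu_i,K_i).
\end{equation}
More precisely, for every $\eta>0$ there is a $\K$-portfolio $\Psi$ with continuous deltas and
\begin{equation}\label{positions}
|c_{i,k}|\le14\Lambda_i,\qquad|\Delta_{i-1}|\le11m_i\Lambda_i,
\end{equation}
such that
\begin{equation}\label{hedge}
\Psi(s)\le\Phi(s)+8\sum_{i=1}^n\Lambda_id_{K_i}(s_i)\quad\text{on }\R^n,\qquad
p(\Psi)\ge P-8\sum_{i=1}^n\Lambda_i\mu_i(d_{K_i})-\eta .
\end{equation}
\end{thm}

The marginals need only have first moments, and they need not be irreducible. The strikes may differ from one date to the next. If the option is offered below $P$ by more than the right side of \eqref{gap}, an arbitrage can be locked in with the listed calls.

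\begin{cor}\label{rates}
Let $\Phi$ satisfy \eqref{Lip}.
\begin{enumerate}[\rm(a)]
\item If each $K_i$ is locally finite and all its cells have length at most $h$, then $P-D_\K\le8h\sum_i\Lambda_i$.
\item For $p>1$ there is a constant $A_p$, and for each $m\ge1$ a set $K$ of at most $m$ strikes depending only on $p$ and $m$, with the following property. If $M=\int(1+|x|)^p\,d\mu_n<\infty$, then some portfolio $\Psi\le\Phi$ with strikes in $K$ satisfies $|c_{i,k}|\le A_p\Lambda_i$ and $p(\Psi)\ge P-A_pMm^{-1}\sum_i\Lambda_i$.
\end{enumerate}
\end{cor}

The estimate carries over to all payoffs of Theorem A. Write $|s|_1=\sum_i|s_i|$ and $\Phi_L(s)=\inf_{s'}\{\Phi(s')+L|s-s'|_1\}$.

\begin{cor}\label{lsc}
Let $\Phi\not\equiv\infty$ be as in Theorem A, let the $K_i$ be finite and non-empty, and let $\epsilon>0$ satisfy $\epsilon\ge16\sum_i(n-i+1)\eps(\mu_i,K_i)$. Then
\[
D_\K(\Phi)\ge P(\Phi_L)-L\epsilon\quad\text{for all }L\ge B,\qquad\text{and}\qquad P(\Phi_L)\uparrow P(\Phi)\quad\text{as }L\to\infty.
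\]
If $|\Phi(s)-\Phi(s')|\le\varpi(|s-s'|_1)$ with $\varpi$ concave and non-decreasing, then $P-D_\K\le\varpi(\epsilon)$.
\end{cor}

Our second result says for which marginals the term of order $h$ in Corollary~\ref{rates}(a) is really present. Let $\mu_i=\mu_i^a+\mu_i^s$ be the Lebesgue decomposition, and put
\[
\beta_i=\mu_i^s(\R)+\mu_i^a(\{\C_i=\C_{i+1}\})\quad(i<n),\qquad\beta_n=\mu_n^s(\R),
\]
\[
\Gamma(\Phi)=\limsup_{h\downarrow0}\ \frac1h\,\sup_{\tau\in\R}\big(P(\Phi)-D_{\tau+h\Z}(\Phi)\big).
\]

\begin{thm}\label{first}
There is an absolute constant $A$ such that $\Gamma(\Phi)\le A\sum_i\Lambda_i\beta_i$ for every $\Phi$ satisfying \eqref{Lip}. Conversely, for each $i$ there is a payoff with $L_1,\dots,L_n\le1$ and $\Gamma(\Phi)\ge\beta_i/8$.

In particular, the duality gap on grids of spacing $h$ is $o(h)$ for every Lipschitz payoff if and only if all $\mu_i$ are absolutely continuous and $\C_i<\C_{i+1}$ holds $\mu_i$-a.e.\ for all $i<n$.
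\end{thm}

We have not optimized the numerical constants. Section~\ref{sec:further} shows that the orders are correct. The quantity $\eps(\mu,K)$ cannot be reduced by more than a constant factor even for one date. The rate $1/m$ and the size of the deltas are optimal even for a smooth payoff. The weights $\Lambda_i$ cannot be replaced by $L_i$, because the gap can grow linearly in $n$ for a payoff involving only two dates.

Upper price bounds are obtained by applying all statements to $-\Phi$.

\subsection{Comparison with previous results}\label{sec:comparison}

Theorem A has been extended to measurable payoffs, with dual attainment, by passing to quasi-sure hedges. This is due to Beiglb\"ock, Nutz and Touzi \cite{BNT} for two dates and to Nutz, Stebegg and Tan \cite{NST} for $n$ dates; see \cite{DM,CLS} for several assets. These hedges use general European payoffs. For a given finite family of options, arbitrage and duality are studied in \cite{DH,ABPS,BFM}. There the hedging price is compared with the models that fit those options, and its distance from $P$ is not estimated.

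The closest results concern two dates. Guo and Ob\l\'oj \cite[Theorem 2.5]{GO} obtain a rate for a discretization of the primal problem when $n=2$, $\Phi$ is Lipschitz with $\partial_{22}\Phi$ bounded, and $\mu_2$ has a second moment. B\"auerle and Schmithals \cite[Theorems 4.9 and 5.1]{BS} treat $n=2$, compact supports, a common equidistant grid and the same class of payoffs. They show that linear interpolation of the call prices changes the primal value by the order of the spacing. They identify the interpolated value with the upper bound for finitely many strikes when the payoff is directionally convex. Theorem~\ref{main} needs none of these restrictions, and it also bounds the positions. We know of no earlier counterpart of Theorem~\ref{first}.

The regularity assumption in \cite{GO,BS} is that of Beiglb\"ock, Lim and Ob\l\'oj \cite{BLO}, who obtain Lipschitz dual optimizers for two dates, compact supports and semi-convex Lipschitz payoffs. For three dates such optimizers can fail to exist even for smooth payoffs (Section~\ref{sec:smooth}). Continuity of $P$ in the marginals is proved on the line in \cite{BP,Wi}. It fails in higher dimension \cite{BrJ}, where Mattesini and Wiesel \cite{MW} recover it, with rates, under a density condition. A modulus of continuity in the Wasserstein distance $W_1$ cannot yield Theorem~\ref{main}. Quotes at spacing $h$ determine the marginals only up to a $W_1$-distance of order $h$, and Section~\ref{sec:smooth} shows that such a perturbation can move $P$ by order $\sqrt h$.

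Our proof borrows several ideas. The recursion by convex envelopes goes back to \cite[Section 4.4]{BHP} and, for $n$ dates, to Sester \cite{Se}. Splitting a convex function off the static position and pricing it through calendar spreads is taken from \cite{BNT}. That superfluous convexity can be removed from a hedge is the idea behind \cite{BLO}. The new steps are a Lipschitz estimate along the recursion which does not depend on the hedge (Proposition~\ref{normal}), and a way of removing convexity cell by cell (Lemmas~\ref{lower} and~\ref{upper}).

\section{Convex envelopes and calendar spreads}

We write $\phi^{**}$ for the largest convex function below $\phi:\R\to\R$.

\begin{lem}\label{env}
Let $f$ be $\Lambda$-Lipschitz, and assume that $\phi$ and $\phi+f$ have affine minorants. Then $(\phi+f)^{**}-\phi^{**}$ is $\Lambda$-Lipschitz.
\end{lem}

\begin{proof}
Put $F=(\phi+f)^{**}$ and $G=\phi^{**}$. By symmetry it suffices to show that $F'(x)-G'(x)\le\Lambda$ wherever both derivatives exist. Suppose that $F'(x)-G'(x)=\Lambda+\delta$ with $\delta>0$, and let $T_F,T_G$ be the tangents at $x$. The functions $U=\phi+f-T_F$ and $V=\phi-T_G$ are non-negative. Their difference $V-U=T_F-T_G-f$ increases at rate at least $\delta$.

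If $V(x)\ge U(x)$, it follows that $V(y)\ge\delta(y-x)^+$ for all $y$. Hence $G\ge T_G+\delta(\cdot-x)^+$, which contradicts the differentiability of $G$ at $x$. Otherwise $U(y)\ge\delta(x-y)^+$ for all $y$, and we get the same contradiction for $F$.
\end{proof}

For a finite, finitely supported measure $\sigma\ge0$ let $\chi_\sigma(x)=\int(x-k)^+\,d\sigma(k)$. Thus
\begin{equation}\label{calendar}
\mu_i(\chi_\sigma)-\mu_{i-1}(\chi_\sigma)=\sigma(\ell_i)\ge0 .
\end{equation}
Let $\F_\Lambda(\sigma)$ be the set of $\Lambda$-Lipschitz functions $g$ for which $g+\chi_\sigma$ is convex. The right derivative of such a function satisfies
\begin{equation}\label{slope}
g'(y)-g'(x)\ge-\min\{\sigma((x,y]),2\Lambda\},\qquad x<y.
\end{equation}

The next proposition splits a hedge into calendar spreads and a Lipschitz remainder. At date $i$ we denote the history $(s_1,\dots,s_{i-1})$ by $\omega$; it is empty for $i=1$.

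\begin{prop}\label{normal}
Let $\Phi$ satisfy \eqref{Lip} and let $\eta>0$. There are a number $f_0$ and, for $i=1,\dots,n$, functions $f_i,g_i:\R^i\to\R$, $r_i:\R\to\R$ and finite, finitely supported measures $\sigma_i\ge0$ such that:
\begin{enumerate}[\rm(i)]
\item $f_n=\Phi$ and $f_{i-1}(\omega)=g_i(\omega,s_{i-1})$;
\item $f_i$ and $g_i$ are $L_j$-Lipschitz in $s_j$ for $j<i$ and $\Lambda_i$-Lipschitz in $s_i$, and $r_i$ is $2\Lambda_i$-Lipschitz;
\item $g_i(\omega,\cdot)\in\F_{\Lambda_i}(\sigma_i)$ and $g_i(\omega,\cdot)\le f_i(\omega,\cdot)+r_i$ for all $\omega$;
\item $f_0-\sum_i\mu_i(r_i)-\sum_i\sigma_i(\ell_i)\ge P-\eta$.
\end{enumerate}
\end{prop}

\begin{proof}
By Theorem A there are $u_i\in\Sp(\R)$ and $\Delta_j$ with $\sum_i\mu_i(u_i)>P-\eta$ and $\Psi_n\le\Phi$, where
\[
\Psi_0=0,\qquad\Delta_0=0,\qquad\Psi_i=\Psi_{i-1}+\Delta_{i-1}(\omega)(s_i-s_{i-1})+u_i(s_i).
\]
Subtract $(\Lambda_1+\operatorname{Lip}u_i)(|x|-R)^+$ from $u_i$, with $R$ so large that the price stays above $P-\eta$. We may then assume that $-u_i(x)-\Lambda_1|x|$ is bounded below.

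Starting from $f_n=\Phi$ and $\chi_{n+1}=0$, define backwards in $i$
\[
\phi_i=\chi_{i+1}-u_i,\qquad\chi_i=\phi_i^{**},\qquad g_i(\omega,\cdot)=\big(\phi_i+f_i(\omega,\cdot)\big)^{**}-\chi_i,
\]
and define $f_{i-1}$ by (i). Inductively, the functions whose envelopes we take are bounded below. The envelope of a function in $\Sp(\R)$ is affine on every interval on which that function is affine, so $\chi_i\in\Sp(\R)$. Put $\sigma_i=\chi_i''$, so that $\chi_i-\chi_{\sigma_i}$ is affine.

Taking convex envelopes does not increase uniform distances. Hence $g_i$ inherits the Lipschitz constants of $f_i$ in $s_1,\dots,s_{i-1}$. By Lemma~\ref{env} it is $\Lambda_i$-Lipschitz in $s_i$. Therefore $f_{i-1}$ has the constant $L_{i-1}+\Lambda_i=\Lambda_{i-1}$ in its last variable. Next let
\[
r_i(y)=\sup_\omega\big(g_i(\omega,y)-f_i(\omega,y)\big)\le\phi_i(y)-\chi_i(y).
\]
This function is $2\Lambda_i$-Lipschitz, and (i)--(iii) hold.

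We claim that $\Psi_i\le f_i+\chi_{i+1}(s_i)$ for $i=n,\dots,0$. This is true for $i=n$. If it holds for $i$, then the affine function $y\mapsto\Psi_{i-1}+\Delta_{i-1}(\omega)(y-s_{i-1})$ lies below $\phi_i+f_i(\omega,\cdot)$, hence below $g_i(\omega,\cdot)+\chi_i$. Setting $y=s_{i-1}$ gives the claim for $i-1$. In particular $-\chi_1(s_0)\le f_0$. Since $u_i\le\chi_{i+1}-\chi_i-r_i$, we conclude from \eqref{calendar} that
\[
P-\eta\le\sum_i\mu_i(\chi_{i+1}-\chi_i-r_i)=-\chi_1(s_0)-\sum_i\sigma_i(\ell_i)-\sum_i\mu_i(r_i).
\]
This gives (iv).
\end{proof}

The measures $\sigma_i$ may be very large. But replacing $\sigma_i$ by a smaller measure can only improve (iv), and by \eqref{slope} a Lipschitz function cannot make use of much mass in one place. We now exploit this.

Fix $\Lambda>0$, a finite, finitely supported measure $\sigma\ge0$ and a non-empty, locally finite set $K$. A cell $J$ is \emph{heavy} if $\sigma(J)>4\Lambda$. A measure $\theta$ is \emph{$K$-light} if $\theta(J)\le4\Lambda$ for all cells $J$ and $\theta(\{k\})\le2\Lambda$ for all $k\in K$. In both of the following lemmas we put
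\[
\theta(\{k\})=\min\{\sigma(\{k\}),2\Lambda\}\ \text{ for }k\in K,\qquad\theta=\sigma\ \text{ on cells which are not heavy}.
\]
They differ in the mass that is kept in heavy cells, where atoms are split if necessary. For $\Lambda=0$ both lemmas hold trivially with $\theta=0$.

\begin{lem}\label{lower}
There is a $K$-light measure $0\le\theta\le\sigma$ such that for every $g\in\F_\Lambda(\sigma)$ the function $\bar g=(g+\chi_\theta)^{**}-\chi_\theta$ belongs to $\F_\Lambda(\theta)$ and satisfies
\[
0\le g-\bar g\le2\Lambda\,d_K\1_H ,
\]
where $H$ is the union of the heavy cells.
\end{lem}

\begin{proof}
In each heavy cell keep the leftmost $2\Lambda$ and the rightmost $2\Lambda$ units of mass. Let $x\notin H$, and let $I$ be an interval $(x,y]$ or $(y,x]$. If mass was removed at some $z\in I$, then $I$ contains either a strike of $\theta$-mass $2\Lambda$, or the retained block of the cell of $z$ on the side of $x$. Hence
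\[
\theta(I)\ge\min\{\sigma(I),2\Lambda\}.
\]
By \eqref{slope}, the right derivative of $g+\chi_\theta$ is at least its value at $x$ to the right of $x$, and at most this value to the left. So $g+\chi_\theta$ has a supporting line at $x$, and $\bar g(x)=g(x)$. By Lemma~\ref{env}, $\bar g$ is $\Lambda$-Lipschitz. Thus $g-\bar g\ge0$ is $2\Lambda$-Lipschitz and vanishes outside $H$, in particular on $K$.
\end{proof}

Let $I_KF$ be the continuous function which agrees with $F$ on $K$ and is affine on every cell. On an unbounded cell its slope is the asymptotic slope of $F$. Such slopes exist for $\chi_\theta$, and for every $g\in\F_\Lambda(\sigma)$ since $g$ is Lipschitz and convex near $\pm\infty$. If $\theta$ is $K$-light, the slope of $\chi_\theta$ varies by at most $4\Lambda$ in each cell. Therefore
\begin{equation}\label{interp}
0\le I_K\chi_\theta-\chi_\theta\le4\Lambda d_K,\qquad0\le(I_K\chi_\theta)''(\{k\})\le10\Lambda\quad(k\in K).
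\end{equation}

\begin{lem}\label{upper}
There is a $K$-light measure $0\le\theta\le\sigma$ such that for every $g\in\F_\Lambda(\sigma)$ the function $I_K(g+\chi_\theta)$ is convex and dominates $g+\chi_\theta$.
\end{lem}

\begin{proof}
In a heavy cell $J$ we keep one consecutive block of mass $4\Lambda$. That is, we keep the part of $\sigma|_J$ between the quantile levels $t$ and $t+4\Lambda$, for some $t\in[0,T]$, where $T=\sigma(J)-4\Lambda$. If $J$ is unbounded, we take the block farthest from $K$. If $J=(a,b)$ is bounded, note that the barycentre $z$ of the block is continuous and non-decreasing in $t$. We can therefore choose $t$ such that
\begin{equation}\label{block}
t>0\ \Longrightarrow\ z\le\tfrac{a+b}2,\qquad t<T\ \Longrightarrow\ z\ge\tfrac{a+b}2 .
\end{equation}

Put $G=g+\chi_\theta$ and
\[
E=G-I_KG=(g-I_Kg)-(I_K\chi_\theta-\chi_\theta).
\]
We show that $E\le0$. The function $E$ vanishes on $K$ and has asymptotic slope zero on unbounded cells. On a cell which is not heavy it is convex, hence non-positive.

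Let $J=(a,b)$ be heavy and bounded. Let $a'$ be the leftmost point of the block if $t>0$, and $a'=a$ otherwise. Define $b'$ symmetrically. If $t>0$ and $x\in[a,a']$, then \eqref{block} gives
\[
(I_K\chi_\theta-\chi_\theta)(x)=4\Lambda\,\frac{b-z}{b-a}\,(x-a)\ge2\Lambda(x-a)\ge(g-I_Kg)(x).
\]
So $E\le0$ on $[a,a']$, and likewise on $[b',b]$. On $(a',b')$ we have $\theta=\sigma$, so $E$ is convex there. Hence $E\le0$ on $J$.

If $J=(a,\infty)$ is heavy, let $a'$ be the leftmost point of the block. On $[a,a']$ we have $I_K\chi_\theta-\chi_\theta=4\Lambda(x-a)$, so $E\le0$ there. On $[a',\infty)$ the function $E$ is convex with asymptotic slope zero, hence non-increasing. The cell $(-\infty,b)$ is symmetric.

Finally, at $k\in K$ the slope of $g$ drops by at most $\min\{\sigma(\{k\}),2\Lambda\}$, so the slope of $G$ does not drop. Since $I_KG\ge G$ with equality at $k$, neither does the slope of $I_KG$. Thus $I_KG$ is convex.
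\end{proof}

\section{Proof of Theorem \ref{main}}

\begin{proof}[Proof of Theorem \ref{main}]
Take the objects of Proposition~\ref{normal}. Put $K_0=\{s_0\}$, $d_i=d_{K_i}$ and $I_i=I_{K_i}$. Fix $i\in\{1,\dots,n\}$ and use the preceding lemmas with $\Lambda=\Lambda_i$.

Lemma~\ref{lower}, applied to $\sigma_i$ and $K_{i-1}$, gives a measure $\bar\theta_i\le\sigma_i$ and functions $\bar g_i(\omega,\cdot)\in\F_{\Lambda_i}(\bar\theta_i)$ with
\begin{equation}\label{gbar}
g_i(\omega,\cdot)-2\Lambda_id_{i-1}\le\bar g_i(\omega,\cdot)\le g_i(\omega,\cdot).
\end{equation}
Lemma~\ref{upper}, applied to $\bar\theta_i$ and $K_i$, gives a measure $\theta_i\le\bar\theta_i$. It is both $K_{i-1}$-light and $K_i$-light, and
\[
F_\omega=I_i\big(\bar g_i(\omega,\cdot)+\chi_{\theta_i}\big)
\]
is convex and dominates $\bar g_i(\omega,\cdot)+\chi_{\theta_i}$.

The function $F_\omega$ has Lipschitz constant at most
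\[
\Lambda_i+\theta_i(\R)\le(6m_i+5)\Lambda_i\le11m_i\Lambda_i .
\]
Also $F_\omega(y)$ is jointly continuous in $(\omega,y)$. Indeed, $\omega\mapsto g_i(\omega,\cdot)$ is Lipschitz for the uniform distance, and both the envelope and the interpolation preserve this. For $\delta>0$ put
\[
\Delta_{i-1}(\omega)=\big(F_\omega(s_{i-1}+\delta)-F_\omega(s_{i-1})\big)/\delta .
\]
This function is continuous and obeys \eqref{positions}. If $22m_i\Lambda_i\delta\le\eta$, convexity gives
\begin{equation}\label{one}
F_\omega(s_i)\ge F_\omega(s_{i-1})+\Delta_{i-1}(\omega)(s_i-s_{i-1})-\eta .
\end{equation}

We estimate the two values of $F_\omega$ in \eqref{one}. By \eqref{gbar}, \eqref{interp} and Proposition~\ref{normal}(i),
\begin{equation}\label{two}
F_\omega(s_{i-1})\ge f_{i-1}(\omega)+I_{i-1}\chi_{\theta_i}(s_{i-1})-6\Lambda_id_{i-1}(s_{i-1}).
\end{equation}
Let $\hat r_i\in\Sp(K_i)$ agree with $r_i$ on $K_i$ and be constant on the two unbounded cells. It is $2\Lambda_i$-Lipschitz, so $\hat r_i\le r_i+4\Lambda_id_i$. The function $I_i\bar g_i(\omega,\cdot)-\hat r_i$ is at most $f_i(\omega,\cdot)$ on $K_i$, by \eqref{gbar} and Proposition~\ref{normal}(iii). On a bounded cell it therefore lies below the chord of $f_i(\omega,\cdot)$. On an unbounded cell it is $\Lambda_i$-Lipschitz. In both cases it is at most $f_i(\omega,\cdot)+2\Lambda_id_i$. Hence
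\begin{equation}\label{three}
F_\omega(s_i)\le f_i(\omega,s_i)+(\hat r_i+I_i\chi_{\theta_i})(s_i)+2\Lambda_id_i(s_i).
\end{equation}

Now define the $\K$-portfolio
\[
\Psi=f_0-n\eta+\sum_{i=1}^n\Big[I_{i-1}\chi_{\theta_i}(s_{i-1})-(\hat r_i+I_i\chi_{\theta_i})(s_i)+\Delta_{i-1}(\omega)(s_i-s_{i-1})\Big].
\]
Combine \eqref{one}--\eqref{three} and sum over $i$. The terms $f_i-f_{i-1}$ telescope, and $d_0(s_0)=0$. With $\Lambda_{n+1}=0$ we obtain
\[
\Psi\le\Phi+\sum_{i=1}^n(2\Lambda_i+6\Lambda_{i+1})d_i(s_i)\le\Phi+8\sum_{i=1}^n\Lambda_id_i(s_i).
\]
All static payoffs in $\Psi$ have slope zero near $-\infty$, so they consist of cash and calls. The slope of $\hat r_i$ jumps by at most $4\Lambda_i$ at each strike, and \eqref{interp} yields $|c_{i,k}|\le14\Lambda_i$. Finally, by \eqref{interp} and \eqref{calendar},
\[
p(\Psi)\ge f_0-n\eta-\sum_i\mu_i(r_i)-\sum_i\theta_i(\ell_i)-8\sum_i\Lambda_i\mu_i(d_i).
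\]
Since $\theta_i\le\sigma_i$ and $\ell_i\ge0$, Proposition~\ref{normal}(iv) gives \eqref{hedge} with $(n+1)\eta$ in place of $\eta$. This suffices because $\eta$ is arbitrary.

If $q_i\in\Sp(K_i)$ and $q_i\ge d_i$, then
\begin{equation}\label{true}
\Psi-8\sum_i\Lambda_iq_i(s_i)\le\Phi
\end{equation}
is a $\K$-portfolio of price at least $P-16\sum_i\Lambda_i\mu_i(q_i)-\eta$. This proves \eqref{gap}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
For (a), apply \eqref{gap} and \eqref{mesh} to $K_i\cap[-R,R]$ and let $R\to\infty$. For (b), use \eqref{true} with the set $K$ and the function $q$ constructed in the Appendix. The convex order gives $\int(1+|x|)^p\,d\mu_i\le M$ for all $i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lsc}]
For $L\ge B$ the function $\Phi_L\le\Phi$ is finite and satisfies \eqref{Lip} with all $L_i=L$. So \eqref{gap} gives the first inequality. We have $\Phi_L\uparrow\Phi$. The set $\M$ is weakly compact and $\Q\mapsto\E_\Q[\Phi_L]$ is continuous on it \cite[Section 2]{BHP}. Hence $P(\Phi_L)\uparrow P(\Phi)$.

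For the last assertion let $L$ be a supergradient of $\varpi$ at $\epsilon$. Then $\Phi\ge\Phi_L\ge\Phi-\varpi(\epsilon)+L\epsilon$, and we apply \eqref{gap} to $\Phi_L$.
\end{proof}

\section{Proof of Theorem \ref{first}}

In this section all dates share the strikes $K=\tau+h\Z$.

\subsection{The upper bound}

For a Lipschitz function $u$ put
\[
\osc_h(u,x)=\inf_{T\text{ affine}}\ \sup_{|y-x|\le2h}|u(y)-T(y)| .
\]
This is a seminorm in $u$ and is continuous in $x$.

\begin{lem}\label{minorant}
If $u$ is Lipschitz and $\mu$ is a probability measure with a first moment, then
\[
\sup\{\mu(v):v\in\Sp(K),\ v\le u\}\ge\mu(u)-4\int\osc_h(u,x)\,d\mu(x).
\]
\end{lem}

\begin{proof}
For a cell $J$ let $\rho(J)=\sup_J|u-I_Ku|$. Then $\rho(J)\le2\osc_h(u,x)$ whenever $J\subseteq[x-2h,x+2h]$. Let $q$ be affine on each cell, with $q(k)$ the larger of the values of $\rho$ on the two cells adjacent to $k\in K$. The Lipschitz function $v=I_Ku-q$ satisfies $0\le u-v\le4\osc_h(u,\cdot)$.

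Outside a large interval with endpoints in $K$, continue $v$ by affine functions which decrease outwards at rate $\operatorname{Lip}v$. This gives a minorant in $\Sp(K)$. Its integral tends to $\mu(v)$ as the interval grows.
\end{proof}

\emph{Step 1: a local error bound.} Take the objects of Proposition~\ref{normal} for some $\eta\le1$. Apply Lemma~\ref{lower} to $\sigma_i$, $\Lambda_i$ and $K'=K\cup\{s_0\}$. We obtain $\theta_i$, $\bar g_i$, $H_i$ and the Lipschitz error term $e_i=2\Lambda_id_{K'}\1_{H_i}$. Note that $e_1(s_0)=0$.

Let $\Delta_{i-1}(\omega)$ be the right derivative at $s_{i-1}$ of the convex function $\bar g_i(\omega,\cdot)+\chi_{\theta_i}$. It is bounded and Borel, and
\[
f_i(\omega,s_i)+(r_i+\chi_{\theta_i})(s_i)\ge f_{i-1}(\omega)+(\chi_{\theta_i}-e_i)(s_{i-1})+\Delta_{i-1}(\omega)(s_i-s_{i-1}).
\]
Set $\theta_{n+1}=0$, $e_{n+1}=0$ and $u_i=-r_i-\chi_{\theta_i}+\chi_{\theta_{i+1}}-e_{i+1}$. Summing over $i$ gives
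\[
f_0+\chi_{\theta_1}(s_0)+\sum_iu_i(s_i)+\sum_i\Delta_{i-1}(\omega)(s_i-s_{i-1})\le\Phi .
\]
By \eqref{calendar} and Proposition~\ref{normal}(iv),
\[
f_0+\chi_{\theta_1}(s_0)+\sum_i\mu_i(u_i)\ge P-\eta-\sum_i\mu_i(e_{i+1}).
\]

Put $w_i(x)=\min\{\Lambda_i,\sigma_i([x-3h,x+3h])\}$ and $w_{n+1}=0$. The interval $[x-2h,x+2h]$ contains at most six points of $K'$ and meets at most seven of its cells. So its $\theta_i$-mass is at most $40w_i(x)$, and $\osc_h(\chi_{\theta_i},x)\le80hw_i(x)$. If this interval meets $H_i$, then $w_i(x)=\Lambda_i$. Hence $0\le e_i\le hw_i(x)$ on the interval. Applying Lemma~\ref{minorant} to each $u_i$, we find
\begin{equation}\label{local}
P-D_K\le\eta+\sum_{i=1}^n\int\big[4\osc_h(r_i,x)+325h(w_i+w_{i+1})(x)\big]\,d\mu_i(x).
\end{equation}
The right side does not depend on $\tau$.

\emph{Step 2: the terms $w_j$.} Evaluate (i) and (iii) of Proposition~\ref{normal} on the constant path. This gives $f_0-\sum_ir_i(s_0)\le\Phi(s_0,\dots,s_0)$. By (ii) and (iv),
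\[
\sum_j\sigma_j(\ell_j)\le R:=\Phi(s_0,\dots,s_0)-P+1+2\sum_i\Lambda_i\int|x-s_0|\,d\mu_i(x),
\]
and $R$ does not depend on $\eta$.

Let $j\in\{i,i+1\}$ with $j\le n$, and let $N,\delta>0$. Let $\alpha\le\mu_i$ be the measure with density $\min\{d\mu_i^a/dx,N\}\1_{\{\ell_j>2\delta\}}$. Since $\ell_j$ is $1$-Lipschitz, Fubini's theorem gives for $3h<\delta$
\[
\int\sigma_j([x-3h,x+3h])\,d\alpha(x)\le6hN\sigma_j(\{\ell_j>\delta\})\le6hNR/\delta .
\]
Thus, uniformly in $\eta$,
\begin{equation}\label{wbound}
\mu_i(w_j)\le6hNR/\delta+\Lambda_j(1-\alpha(\R)).
\end{equation}
As $N\to\infty$ and $\delta\to0$, the number $1-\alpha(\R)$ tends to $\mu_i^s(\R)+\mu_i^a(\{\ell_j=0\})$.

\emph{Step 3: passage to the limit.} By the Arzel\`a--Ascoli theorem there is a sequence $\eta\to0$ along which each $r_i-r_i(s_0)$ converges locally uniformly to a $2\Lambda_i$-Lipschitz function $r_i^*$. This sequence does not depend on $h$. All oscillations are bounded by $4\Lambda_ih$. So for fixed $h$, dominated convergence allows us to replace $r_i$ by $r_i^*$ and $\eta$ by $0$ in the estimate obtained from \eqref{local} and \eqref{wbound}.

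At every point where $r_i^*$ is differentiable, hence $\mu_i^a$-a.e., we have $h^{-1}\osc_h(r_i^*,x)\to0$. Divide by $h$, let $h\to0$, and then let $N\to\infty$ and $\delta\to0$. This gives
\[
\Gamma(\Phi)\le\sum_{i=1}^n\Lambda_i\Big[666\,\mu_i^s(\R)+325\,\mu_i^a(\{\ell_i=0\})\Big]+325\sum_{i=1}^{n-1}\Lambda_{i}\,\mu_i^a(\{\ell_{i+1}=0\}).
\]

The derivative of a function of locally bounded variation vanishes a.e.\ on its zero set. Applying this to $\ell_i$ and then to $\ell_i'$ shows that the densities of $\mu_i^a$ and $\mu_{i-1}^a$ agree a.e.\ on $\{\ell_i=0\}$. So $\mu_i^a(\{\ell_i=0\})$ is zero for $i=1$ and at most $\beta_{i-1}$ for $i>1$. As $\Lambda_i\le\Lambda_{i-1}$, the upper bound follows.\qed

\subsection{The lower bound}

Define $\hat\mu_j$ by $\hat\mu_j(u)=\mu_j(I_Ku)$. It is obtained by sending each point to the endpoints of its cell while preserving the mean, a device also used in \cite{DS,GO,BS}. The measures $\hat\mu_j$ reproduce the call prices at strikes in $K$. They increase in the convex order, because $I_K$ preserves convexity. We shall use that for every $x$ the average of $d_K(x)$ over $\tau\in[0,h)$ is $h/4$.

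One of the two summands of $\beta_i$ is at least $\beta_i/2$. It therefore suffices to find, for each summand, a payoff for which $\Gamma$ is at least a quarter of it.

\emph{Vanishing calendar spreads.} Let $i<n$, $Z=\{\C_i=\C_{i+1}\}$ and $\Phi=-|s_{i+1}-s_i|$. Let $\Q\in\M$ attain $P$. By the irreducible decomposition of \cite{BJ} (see also \cite[Proposition 2.3]{NST}), every martingale coupling of $\mu_i$ and $\mu_{i+1}$ satisfies $S_{i+1}=S_i$ a.s.\ on $\{S_i\in Z\}$.

Keep $S_1,\dots,S_i$, and send $S_{i+1}$ to the endpoints of its cell as above to obtain $\hat S_{i+1}$. Continue as a martingale with marginals $\hat\mu_{i+2},\dots,\hat\mu_n$. The resulting law is consistent. On $\{S_i\in Z\}$ we have $|\hat S_{i+1}-S_i|\ge d_K(S_i)$, and on the complement we use Jensen's inequality. This gives
\[
\E|\hat S_{i+1}-S_i|\ge\E|S_{i+1}-S_i|+\int_Zd_K\,d\mu_i .
\]
By \eqref{weak}, $P-D_K\ge\int_Zd_K\,d\mu_i$. Averaging over $\tau$ yields $\Gamma(\Phi)\ge\mu_i(Z)/4$.

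\emph{Singular mass.} We adapt the familiar category argument for Lipschitz functions which are not differentiable on a given null set. Let $\mathcal L$ be the compact metrizable space of $1$-Lipschitz functions $\varphi$ with $\varphi(0)=0$, under locally uniform convergence. For $\Phi=\varphi(s_i)$, a martingale with marginals $\hat\mu_j$ shows that
\[
P-D_K\ge\mu_i(\varphi-I_K\varphi).
\]
The right side is continuous in $\varphi$. So for each integer $j\ge1$ the set
\[
O_j=\big\{\varphi:\ \mu_i(\varphi-I_{\tau+h\Z}\,\varphi)>h\big(\tfrac14\mu_i^s(\R)-\tfrac1j\big)\text{ for some }h<\tfrac1j\text{ and some }\tau\big\}
\]
is open. We show that it is dense.

Choose a compact Lebesgue null set $C$ with $\mu_i(C)>\mu_i^s(\R)-4/j$. Given $h<1/j$, choose $\tau$ with $\int_Cd_K\,d\mu_i\ge h\mu_i(C)/4$, and let $U$ be the union of the cells meeting $C$. For $\varphi\in\mathcal L$ let $\varphi_h\in\mathcal L$ have derivative $d_K'$ on $U$ and $(I_K\varphi)'$ elsewhere. Then $\varphi_h-I_K\varphi_h=d_K\1_U$, so $\varphi_h\in O_j$. Moreover $|\varphi_h-\varphi|\le2|U|+2h$, and the length $|U|$ tends to zero with $h$.

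By Baire's theorem some $\varphi$ lies in all $O_j$. For this payoff $\Gamma(\Phi)\ge\mu_i^s(\R)/4$.\qed

\section{Further analysis: sharpness of Theorem \ref{main}}\label{sec:further}

\subsection{A single date}

Let $\gamma(\mu,K)$ be the supremum of $P-D_K$ over all $1$-Lipschitz payoffs, for $n=1$, marginal $\mu$ and a finite set $K$. The payoff $-d_K$ has gap $\eps(\mu,K)-\mu(d_K)$. A function in $\Sp(K)$ below $\min\{d_K,R\}$ is non-positive on $K$ and bounded above, hence non-positive everywhere. Letting $R\to\infty$ gives $\gamma(\mu,K)\ge\mu(d_K)$. Consequently
\[
\eps(\mu,K)\le2\gamma(\mu,K)\qquad\text{for every $\mu$ and $K$}.
\]
Thus \eqref{gap} implies $P-D_\K\le32\sum_i\Lambda_i\gamma(\mu_i,K_i)$. Strikes which serve well for Lipschitz European options at each date serve well for all Lipschitz exotic options.

\subsection{A smooth payoff with three dates}\label{sec:smooth}

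Let $\mu_1=\mu_2$ be uniform on $[-\frac12,\frac12]$ and let $\mu_3$ be uniform on $[-6,6]$. Let $\Phi$ be smooth, compactly supported and equal to $-(s_2-s_1)s_3^2$ on $[-1,1]^2\times[-6,6]$. Since $S_1=S_2$ under every element of $\M$, we have $P=0$.

\begin{prop}\label{smooth}
In this example:
\begin{enumerate}[\rm(a)]
\item If $K_1$ has $m$ elements, then $P-D_\K\ge\frac9{8(m+1)}$, even when $K_2=K_3=\R$.
\item Every portfolio $\Psi\le\Phi$ with $|\Delta_1|\le B$ satisfies $p(\Psi)\le P-\frac{81}{16B+72}$, whatever its strikes.
\item For $0<t\le\frac12$, one can change $\mu_2$ by at most $t^2$ in $W_1$, keeping the convex order, so that $P$ drops by at least $\frac92t$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $S_1,S_2\in[-1,1]$ and $\xi\in\{-1,1\}$ be centred random variables. Given them, let $S_3$ have the density
\[
y\mapsto1+\tfrac1{12}S_2\,y+\tfrac12\,\xi\operatorname{sign}(|y|-3)
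\]
with respect to $\mu_3$. (Affine tilts of this kind appear in \cite[Example 1.2]{MW}.) Then $S_3$ has law $\mu_3$, conditional mean $S_2$ and conditional second moment $12+\frac92\xi$. Hence
\begin{equation}\label{tilt}
\E[\Phi]=-\tfrac92\,\E[\xi(S_2-S_1)].
\end{equation}

(a) The strikes in $K_1$ cut $[-\frac12,\frac12]$ into at most $m+1$ intervals, of lengths $h_l$. Let $S_2\sim\mu_2$, let $S_1$ be the midpoint of the interval containing $S_2$, and let $\xi=\operatorname{sign}(S_2-S_1)$. This gives a consistent martingale with
\[
\E|S_2-S_1|=\tfrac14\sum_lh_l^2\ge\tfrac1{4(m+1)}.
\]
Now apply \eqref{weak} and \eqref{tilt}.

(b) Let $S_1\sim\mu_1$, let $\xi$ be independent of $S_1$, and let $0<t\le\frac12$. Let $S_2$ be $S_1+t\xi$, reflected back into $[-\frac12,\frac12]$. Then $S_2\sim\mu_2$, and $S_2=S_1+t\xi-\xi Y$ with $Y\ge0$ and $\E Y=t^2$. So $\E[\Psi]\ge p(\Psi)-Bt^2$, and \eqref{tilt} gives
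\[
p(\Psi)\le-\tfrac92(t-t^2)+Bt^2 .
\]
Take $t=9/(4B+18)$.

(c) Use $S_2=S_1+t\xi$ without reflection. The result is a martingale whose second marginal is within $\E Y=t^2$ of $\mu_2$. By \eqref{tilt} its expected payoff is $-\frac92t$.
\end{proof}

By (a) and (b), an error of order $1/m$ requires a number of strikes of order $m$ and deltas of order $m$. This matches Theorem~\ref{main}. By (c), there is no dual optimizer whose static position at date $2$ is Lipschitz.

\subsection{Dependence on the number of dates}

The payoff
\[
\Phi(s)=-\min\{s_1^+,|s_n|\}
\]
has $L_1=L_n=1$ and all other $L_i=0$. Corollary~\ref{rates}(a) gives $P-D_{h\Z}\le8(n+1)h$.

\begin{prop}
For every even $n\ge4$ and every $h>0$ there are finitely supported marginals for which this payoff satisfies $P-D_{h\Z}\ge(n-2)h/32$.
\end{prop}

\begin{proof}
Put $N=n-2$, $H=Nh$ and $\delta=1/(8N)$. Define a martingale law $\Q$ as follows. Let $S_1=\pm H/2$ and $S_2=S_1\pm H/2$, with independent fair signs. The points $\pm H$ are absorbing. At date $j+2$, for $j=1,\dots,N$, a further mass $\delta$ is absorbed, at $-H$ if $j$ is odd and at $H$ if $j$ is even. The remaining mass $a_j=\frac12-j\delta$ moves to $\delta H/a_j$ if $j$ is odd, and to $0$ if $j$ is even. These transitions do not depend on the past. Let the $\mu_i$ be the marginals of $\Q$.

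We claim that $\M=\{\Q\}$. Under any element of $\M$ the points $\pm H$ are absorbing, because $|S_i|\le H$. The equality $\E|S_2|=\E|S_1|$ prevents the second step from crossing $0$. At each later step the mass at one of the points $\pm H$ is unchanged. So a path which is not yet absorbed always has only two possible successors, and the martingale property determines the transitions.

Let $\Q'$ agree with $\Q$ up to date $2$. Under $\Q'$, paths with $S_1<0$ and $S_2=0$ stay at $0$. Paths with $S_1>0$ and $S_2=0$ follow the above rule with $a_j$ replaced by $a_j'=\frac14-j\delta\ge\frac18$. This is again a martingale. At every date from $2$ on, $\Q$ and $\Q'$ put the same masses on $\pm H$. The remaining parts have equal mass and equal mean, and both lie in $[0,8\delta H]=[0,h]$. Calls with strikes in $h\Z$ are affine on this interval, so $\Q'$ is consistent.

Under both laws $S_n\in\{-H,0,H\}$. The event $\{S_1>0,\ |S_n|=H\}$ has probability $\frac14+\frac1{16}$ under $\Q$ and $\frac14+\frac18$ under $\Q'$. By \eqref{weak},
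\[
P-D_{h\Z}\ge\E_\Q[\Phi]-\E_{\Q'}[\Phi]=\frac H2\cdot\frac1{16}=\frac{(n-2)h}{32}.\qedhere
\]
\end{proof}

\section*{Summary}

For a Lipschitz option on one asset, the model-independent price bound can be enforced with any prescribed strikes and with bounded call positions. The loss is controlled by the cost of superhedging the distance to the nearest strike. On a grid of spacing $h$ it is $O(h)$ for all marginals. It is $o(h)$ for all Lipschitz options exactly when the marginals have densities and give no mass to strikes at which calendar spreads are free.

\section*{Appendix}

We construct the strikes of Corollary~\ref{rates}(b). The estimate is a variant of Pierce's lemma from quantization theory, see \cite{GL}. Let $w(x)=(1+|x|)^p$. We need a set $K$ of at most $m$ points and a function $q\in\Sp(K)$ with
\[
d_K\le q\le A_p'\,w/m,\qquad\operatorname{Lip}q\le A_p',
\]
where $A_p'$ depends only on $p$.

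Put $N=\lceil m/2\rceil$ and $a=2^{p/(p-1)}$. Define $k_j\ge0$ by
\[
(1+k_j)^{1-p}=1-j/N,\qquad j=0,\dots,N-1,
\]
and let $K=\{\pm k_j:0\le j<N\}$. This set has $2N-1\le m$ points. For $j<N-1$ we have $w(k_{j+1})\le aw(k_j)$, and the mean value theorem gives
\[
k_{j+1}-k_j\le\frac{w(k_{j+1})}{(p-1)N}.
\]
Let $\hat w\in\Sp(K)$ agree with $w$ on $K$ and be constant on the unbounded cells. Put
\[
q(x)=\frac{a}{(p-1)N}\,\hat w(x)+(|x|-k_{N-1})^+ .
\]
The two preceding estimates give $q\ge d_K$ and $\hat w\le aw$. Since $(1+k_{N-1})^{p-1}=N$, we also have $(|x|-k_{N-1})^+\le w(x)/N$ and $\operatorname{Lip}\hat w\le pN$. Hence
\[
q\le\Big(\frac{a^2}{p-1}+1\Big)\frac wN,\qquad\operatorname{Lip}q\le\frac{ap}{p-1}+1,
\]
as required.

\end{document}
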